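\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{The number of features needed for a large pairwise independent correlation gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Ramachandra and Natarajan (2026) found a coverage function with four features whose pairwise independent correlation gap exceeds $4/3$. We show that the largest gap of a coverage function with $m$ features, on any number of elements, is $e/(e-1)-m^{-1/3+o(1)}$ as $m\to\infty$. Under $t$-wise independence, for each fixed $t\ge2$, the exponent $1/3$ becomes $s/(2s+1)$ with $s=\lceil t/2\rceil$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Suppose that each element $i$ of a finite ground set $N$ covers a set of features $E_i\subseteq[m]=\{1,\dots,m\}$, and that feature $j$ has weight $w_j\ge0$. The associated coverage function is
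\[
f(S)=\sum_{j\in\bigcup_{i\in S}E_i}w_j,\qquad S\subseteq N.
\]
It is nonnegative, monotone and submodular. A random set $S\subseteq N$ has marginals $\mb{x}\in[0,1]^N$ if $\Pp(i\in S)=x_i$ for every $i$. It is $t$-wise independent if
\begin{equation}\label{eq:twise}
\Pp(A\subseteq S)=\prod_{i\in A}x_i\qquad\text{for all }A\subseteq N\text{ with }|A|\le t.
\end{equation}
The concave closure $f^+(\mb{x})$ is the largest value of $\E[f(S)]$ among random sets with marginals $\mb{x}$. We write $f^{(t)}(\mb{x})$ for the largest value among those that satisfy \eqref{eq:twise}. Thus $f^{(2)}$ is the pairwise independent extension $f^{++}$ of \cite{RN25}. The ratio $f^+(\mb{x})/f^{(t)}(\mb{x})$ is the $t$-wise independent correlation gap, and it never exceeds $e/(e-1)$ (see \cite{ADSY,CCPV}).

For $t=2$, Ramachandra and Natarajan conjectured a bound of $4/3$ in \cite{RN25}. They refuted it in \cite{RN26} with a coverage function on five elements and four features, whose gap is at least $640/479$. Ramachandra \cite{R26} then showed that four elements do not suffice, and that the gap of coverage functions can approach $e/(e-1)$ as the instance grows. We ask how far the counterexample can be improved with a given number of features. Define
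\[
\Gamma_t(m)=\sup\frac{f^+(\mb{x})}{f^{(t)}(\mb{x})},
\]
where the supremum is over all finite ground sets, all coverage functions with at most $m$ features and all $\mb{x}$ with $f^+(\mb{x})>0$. Throughout, $t\ge2$ is fixed, logarithms are natural, and
\[
s=\lceil t/2\rceil,\qquad \alpha=\frac{s}{2s+1}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C_t$ such that, for every $\delta>0$ and all $m\ge m_0(t,\delta)$,
\[
\frac{e}{e-1}-C_t\left(\frac{\log m}{m}\right)^{\alpha}\ \le\ \Gamma_t(m)\ \le\ \frac{e}{e-1}-m^{-\alpha-\delta}.
\]
The lower bound holds already for unit weights and identical marginals.
\end{theorem}

So, as $\varepsilon\to0$, the least number of features that brings the gap within $\varepsilon$ of $e/(e-1)$ is $\varepsilon^{-3+o(1)}$ under pairwise independence and $\varepsilon^{-2-1/s+o(1)}$ under $t$-wise independence.

The upper bound comes from one distribution that beats the factor $1-1/e$ on every feature at once. Write $x(T)=\sum_{i\in T}x_i$. A chain is a family of sets that is totally ordered by inclusion.

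\begin{theorem}\label{thm:sim}
Let $\delta>0$ and $m\ge m_0(t,\delta)$. Let $\mathcal F$ be a family of at most $m$ subsets of $N$, or more generally a union of at most $m$ chains of subsets of $N$. For every $\mb{x}\in[0,1]^N$ there is a $t$-wise independent random set $S$ with marginals $\mb{x}$ such that
\[
\Pp(S\cap T\ne\emptyset)\ \ge\ \left(1-\frac1e+m^{-\alpha-\delta}\right)\min\{1,x(T)\}\qquad\text{for all }T\in\mathcal F.
\]
\end{theorem}

Section \ref{sec:example} gives the example, Section \ref{sec:bound} proves Theorem \ref{thm:sim} and the upper bound, and Section \ref{sec:remarks} discusses earlier work.

\section{An example}\label{sec:example}
The five sets in \cite{RN26} form three partitions of the four features. We use many random partitions. Implied constants in this section depend only on $t$.

Let $K\ge2$ be an integer, and put $d=K^s$, $N=[d]\times[K]$ and $n=dK$. Give each feature $j\in[m]$ unit weight and a word $z_j\in[K]^d$. Set
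\[
E_{(a,c)}=\{j\in[m]: z_j(a)=c\},\qquad x_{(a,c)}=\frac1d.
\]
Each block $\{a\}\times[K]$ covers every feature, and a uniformly random block has marginals $\mb{x}$. Hence $f^+(\mb{x})=m$, whatever the words are.

We now choose the words. For $S\subseteq N$, let $h_a$ be the number of its elements in block $a$. If the words are independent and uniform, then $f(S)/m$ is an average of $m$ independent indicators with mean
\[
g(S)=1-\prod_{a=1}^d\left(1-\frac{h_a}{K}\right).
\]
By Hoeffding's inequality, the bound
\begin{equation}\label{eq:sample}
\frac{f(S)}{m}\le g(S)+\sqrt{\frac{|S|\log n}{m}}
\end{equation}
fails for a given nonempty $S$ with probability at most $n^{-2|S|}$. These probabilities sum to at most $\sum_{l\ge1}n^{-l}<1$. We fix words for which \eqref{eq:sample} holds for every $S\subseteq N$.

Next, let $S$ be any $t$-wise independent random set with marginals $\mb{x}$. Then $\E|S|=K$. Put $\psi(z)=(1-1/K)^z$. For integers $0\le h\le K$ we have $0\le\psi(h)-(1-h/K)\le\binom h2/K^2$. Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. Pairwise independence therefore gives
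\begin{equation}\label{eq:g}
\E[g(S)]\le1-\E[\psi(|S|)]+\frac1{K^2}\sum_{a=1}^d\E\binom{h_a}{2}\le1-\E[\psi(|S|)]+\frac1{2d}.
\end{equation}
Let $P$ be the Taylor polynomial of $\psi$ at $K$ of degree $2s-1$. On $[0,\infty)$ we have $0\le\psi^{(2s)}\le(2/K)^{2s}$, so
\[
0\le\psi(z)-P(z)\le(2/K)^{2s}(z-K)^{2s}\qquad\text{for }z\ge0.
\]
Let $Z$ be binomial with parameters $n$ and $1/d$. Then $\E[(Z-K)^{2s}]=O(K^s)$. Indeed, when $Z-K$ is written as a sum of centered indicators, a term of the expansion with nonzero mean involves at most $s$ distinct indices, and each index contributes a factor of absolute value at most $1/d$. Since $2s-1\le t$,
\begin{equation}\label{eq:psi}
\E[\psi(|S|)]\ge\E[P(|S|)]=\E[P(Z)]\ge\E[\psi(Z)]-O(K^{-s})=\left(1-\frac1n\right)^n-O(K^{-s})\ge\frac1e-O(K^{-s}).
\end{equation}
From \eqref{eq:sample}--\eqref{eq:psi} and $\E\sqrt{|S|}\le\sqrt K$ we obtain
\[
\frac{f^{(t)}(\mb{x})}{f^+(\mb{x})}\le1-\frac1e+O(K^{-s})+\sqrt{\frac{(s+1)K\log K}{m}}.
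\]
With $K=\lceil(m/\log m)^{1/(2s+1)}\rceil$, both error terms are $O((\log m/m)^{\alpha})$. Taking reciprocals proves the lower bound in Theorem \ref{thm:main}.

\section{A matching bound}\label{sec:bound}
The two error terms above correspond to two ways of improving on independent selection. Elements that cover more than $m/K$ features have total marginal probability $O(K)$, and occasionally selecting many of them together gains nearly $K^{-s}$. Each of the other elements can be biased by parities of the elements with which it shares a feature, and this gains nearly $\sqrt{K/m}$. We show that every feature on which independent selection is nearly tight benefits from one of the two, and that neither does appreciable harm elsewhere.

\subsection{Candidates and signs}
Raising an odd $t$ by one does not change $\alpha$, so we may assume that $t=2s$. It suffices to prove Theorem \ref{thm:sim} for $\delta\le1/10$, with $m^{-\alpha-4\delta}$ in place of $m^{-\alpha-\delta}$. From now on, implied constants depend only on $t$ and $\delta$, and $m$ is large in terms of these. Define the constants
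\[
L=\left\lceil\frac{t+2}{\delta}\right\rceil,\qquad J=\left\lceil\frac1\delta\right\rceil,\qquad Q=(3L)^J,\qquad\tau=\frac1{6Q^2},
\]
and the parameters
\[
\theta=m^{-\delta},\qquad K=m^{1/(2s+1)},\qquad k=m/K.
\]
Note that $Q>L>t$, that $\theta^L\le m^{-t-2}$, and that $K^{-s}=k^{-1/2}=m^{-\alpha}$.

Call $T\subseteq N$ \emph{tight} if $1/2\le x(T)\le2$. From each chain that has a tight member, take the smallest one. This gives at most $m$ tight sets $N_1,N_2,\dots$, and every tight member of $\mathcal F$ contains one of them. An element $i$ is \emph{heavy} if $x_i>\tau$. An element that is not heavy is \emph{large} if it lies in $N_j$ for more than $k$ indices $j$, and \emph{small} otherwise.

A distribution of signs $\sigma_i\in\{-1,1\}$ is \emph{$t$-wise uniform} if every set of at most $t$ signs is uniformly distributed. Equivalently, $\sigma_A=\prod_{i\in A}\sigma_i$ has mean zero whenever $1\le|A|\le t$.

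Let $G$ be either the set of large elements or the set of small elements. We generate $S$ in three steps.
\begin{enumerate}
\item Independently, each $i\in G$ becomes a \emph{candidate} with probability $2x_i$, and each candidate receives a uniformly random label in $[Q]$.
\item Given the candidates and their labels, the candidates receive signs from a $t$-wise uniform distribution. We call the choice of these conditional distributions a \emph{sign rule}. The candidates with sign $-1$ are selected.
\item Each $i\notin G$ is selected with probability $x_i$, independently of everything else.
\end{enumerate}
Under any sign rule, $S$ satisfies \eqref{eq:twise}. For $T\subseteq N$, let $C_T$ be the set of candidates in $T$ and let $n_T=|C_T|$. Let $p_T$ be the probability, conditional on step 1, that no candidate in $T$ is selected. Expanding $\prod_{i\in C_T}(1+\sigma_i)/2$ gives
\begin{equation}\label{eq:fourier}
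p_T=2^{-n_T}\sum_{A\subseteq C_T}\E[\sigma_A\mid\text{step 1}].
\end{equation}
Put $\pi(T)=\prod_{i\in T}(1-x_i)$. Since $\E[2^{-n_T}]=\pi(T\cap G)$,
\begin{equation}\label{eq:miss}
\Pp(S\cap T=\emptyset)=\pi(T)-\pi(T\setminus G)\,\Delta_T,\qquad\text{where }\Delta_T=\E[2^{-n_T}-p_T].
\end{equation}
Thus $\Delta_T$ measures the gain over independent selection.

An index $j$ is \emph{active} if $N_j$ contains exactly one candidate of each label. A set $T$ is \emph{$G$-rich} if it is tight and contains some $N_j$ with $\rho=x(N_j\cap G)\ge1/6$. For such $T$, fix such a $j$, and let $\mathcal A_T$ be the event that $j$ is active and $T\setminus N_j$ contains no candidate. We claim that
\begin{equation}\label{eq:active}
\Pp(\mathcal A_T)=\Omega(1).
\end{equation}
The sum of $x_{i_1}\cdots x_{i_Q}$ over ordered tuples of distinct elements of $N_j\cap G$ is at least $\rho^Q(1-\binom Q2\tau/\rho)\ge\rho^Q/2$. Also $\prod_{i\in T\cap G}(1-2x_i)\ge e^{-8}$, because $1-y\ge e^{-2y}$ on $[0,1/2]$. Hence $\Pp(\mathcal A_T)\ge e^{-8}(2\rho/Q)^Q/2$, as claimed.

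The following lemma turns approximate uniformity into exact uniformity. It is the argument of Alon, Goldreich and Mansour \cite{AGM}, stated for signed measures. Write $\widehat\nu(A)=\sum_\sigma\nu(\sigma)\sigma_A$.

\begin{lemma}\label{lem:repair}
Let $\nu$ be a signed measure of total mass $1$ on $\{-1,1\}^v$, with $v\ge1$. Suppose that its negative part has mass at most $\varepsilon$ and that $|\widehat\nu(A)|\le\varepsilon$ for $1\le|A|\le t$. Then some $t$-wise uniform distribution $\nu'$ satisfies $\|\nu-\nu'\|_1\le8v^t\varepsilon$.
\end{lemma}
\begin{proof}
Let $\nu_1$ be the positive part of $\nu$, rescaled to mass $1$. Then $\|\nu-\nu_1\|_1\le2\varepsilon$, so $\beta_A=\widehat{\nu_1}(A)$ satisfies $|\beta_A|\le3\varepsilon$ for $1\le|A|\le t$. For each such $A$ with $\beta_A\neq0$, let $u_A$ be uniform on $\{\sigma:\sigma_A=-\operatorname{sign}\beta_A\}$. Then $\widehat{u_A}$ vanishes on all nonempty sets other than $A$. Therefore
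\[
\nu'=\frac{\nu_1+\sum_A|\beta_A|u_A}{1+\sum_A|\beta_A|}
\]
is $t$-wise uniform. There are at most $v^t$ sets in the sum, so $\|\nu'-\nu_1\|_1\le2\sum_A|\beta_A|\le6v^t\varepsilon$.
\end{proof}

\subsection{Large elements}
\begin{lemma}\label{lem:large}
Let $G$ be the set of large elements. There is a sign rule with $\Delta_T\ge-O(1/m)$ for every $T\subseteq N$ and $\Delta_T\ge\Omega(\theta m^{-\alpha})$ for every $G$-rich $T$.
\end{lemma}
\begin{proof}
We have $k\,x(G)\le\sum_jx(N_j)\le2m$, so the number $v$ of candidates has mean at most $4K$. If $v=0$ or $v>10K$, use independent uniform signs. Otherwise put
\[
\lambda=\theta K^{-s},\qquad\phi(\sigma)=\sum_{0\le|A|\le t}(-1)^{|A|}\sigma_A,\qquad
\nu(\sigma)=\lambda\,\mathbf 1\{\sigma=(-1,\dots,-1)\}+2^{-v}(1-\lambda\phi(\sigma)).
\]
Then $\widehat\nu(\emptyset)=1$, while $\widehat\nu(A)=0$ for $1\le|A|\le t$ and $\widehat\nu(A)=(-1)^{|A|}\lambda$ for $|A|>t$.

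Under the uniform measure, $\|\lambda\phi\|_2\le\lambda(v+1)^s=O(\theta)$. The hypercontractive inequality states that $\|\phi\|_q\le(q-1)^{t/2}\|\phi\|_2$ for $q\ge2$ and polynomials $\phi$ of degree at most $t$ in independent uniform signs (Theorem 9.21 in \cite{OD}). Hence the negative part of $\nu$ has mass at most
\[
\E[(\lambda\phi-1)_+]\le\E[(\lambda\phi)^{2L}]=O(\theta^{2L}).
\]
Lemma \ref{lem:repair} gives a $t$-wise uniform distribution within distance $O(K^t\theta^{2L})=O(1/m)$ of $\nu$. We draw the signs from it.

Since $t$ is even, $\sum_{l>t}(-1)^l\binom hl=-\binom{h-1}{t}$ for $h\ge1$. So when $v\le10K$ and $n_T\ge1$, formula \eqref{eq:fourier} gives
\[
2^{-n_T}-p_T\ge2^{-n_T}\lambda\binom{n_T-1}{t}-O(1/m).
\]
In all other cases $p_T=2^{-n_T}$. This proves the first claim.

Let $T$ be $G$-rich. On $\mathcal A_T$ we have $n_T=Q>t$. The number of candidates outside $T$ is independent of $\mathcal A_T$, and by Markov's inequality it is at most $8K$ with probability at least $1/2$. Since $Q\le2K$, \eqref{eq:active} gives $\Delta_T\ge\Omega(\lambda)-O(1/m)=\Omega(\theta m^{-\alpha})$.
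\end{proof}

\subsection{Small elements}
Now let $G$ be the set of small elements. The sets $N_j$ may overlap in any way. We first extract from them a family with small pairwise intersections that serves each active index with probability $\Omega(\theta)$.

\begin{lemma}\label{lem:design}
Fix the outcome of step 1. There is a random family $\mathcal H$ of at most $m$ sets of candidates with the following properties.
\begin{enumerate}
\item[(a)] If $\mathcal H$ is nonempty, there are an integer $r\ge1$ and a set $I\subseteq[Q]$ of size $3Lr$ such that each member consists of one candidate of each label in $I$, and any two members share fewer than $r$ candidates.
\item[(b)] Each candidate lies in at most $k$ members.
\item[(c)] For each active $j$, some member is contained in $N_j$ with probability $\Omega(\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $A$ of candidates, let $\mu(A)$ be the number of active $j$ with $A\subseteq N_j$. Call a set $D$ of candidates \emph{stable} if $\mu(D)\ge1$, its size is a positive multiple of $3L$, and
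\[
\mu(A)\le\mu(D)/\theta\qquad\text{for all }A\subseteq D\text{ with }|A|=|D|/(3L).
\]
The candidates in a stable set have distinct labels, because $\mu(D)\ge1$.

If $j$ is active, then $N_j$ contains a stable set. To see this, start from $D_0=C_{N_j}$, which has size $(3L)^J$. If $l<J$ and $D_l$ is not stable, it has a subset $D_{l+1}$ of size $(3L)^{J-l-1}$ with $\mu(D_{l+1})>\mu(D_l)/\theta$. If this happened $J$ times, we would get $\mu(D_J)>\theta^{-J}\ge m$, which is impossible.

Choose $I$ uniformly among the $2^Q$ subsets of $[Q]$. Let $\mathcal H_0$ consist of the stable sets whose set of labels is $I$. If there are none, take $\mathcal H=\emptyset$. Otherwise put $r=|I|/(3L)$. For active $j$, the set $N_j$ contains at most one member of $\mathcal H_0$, and each member lies in some such $N_j$. So $|\mathcal H_0|\le m$, and each candidate, being small, lies in at most $k$ members.

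For $D\in\mathcal H_0$ and $A\subseteq D$ with $|A|=r$, the same observation gives
\[
\sum_{D'\in\mathcal H_0:\,D'\supseteq A}\mu(D')\le\mu(A)\le\mu(D)/\theta.
\]
Thus at most $2^Q/\theta$ members $D'$, counting $D$ itself, satisfy both $|D\cap D'|\ge r$ and $\mu(D')\ge\mu(D)$. Color $\mathcal H_0$ greedily in order of nonincreasing $\mu$, so that members sharing at least $r$ candidates get different colors. A palette of $\lceil2^Q/\theta\rceil$ colors suffices. Let $\mathcal H$ be the class of a uniformly random color. Then (a) and (b) hold. Each stable set belongs to $\mathcal H$ with probability $2^{-Q}/\lceil2^Q/\theta\rceil$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:small}
Let $G$ be the set of small elements. There is a sign rule with $\Delta_T\ge-O(m^{-2\alpha})$ for every $T\subseteq N$ and $\Delta_T\ge\Omega(\theta^3m^{-\alpha})$ for every $G$-rich $T$.
\end{lemma}
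\begin{proof}
Condition on step 1 and on the family $\mathcal H$ of Lemma \ref{lem:design}. If $\mathcal H$ is empty, use independent uniform signs. Otherwise let $W$ be the set of candidates with label $\min I$, and let $U$ be the set of all other candidates. Each member of $\mathcal H$ has exactly one element in $W$. Since $3Lr-1-(2L-1)(r-1)\ge Lr$, property (a) implies:
\begin{quote}
$(*)$ Among any $2L$ or fewer distinct members of $\mathcal H$, each has at least $Lr$ elements of $U$ that lie in none of the others.
\end{quote}

\emph{Provisional signs.} Give $U$ independent uniform signs. By $(*)$, the products $\sigma_{D\cap U}$, $D\in\mathcal H$, are $2L$-wise uniform. Put
\[
\eta=\theta^2k^{-1/2}=\theta^2m^{-\alpha},\qquad y_b=\eta\sum_{D\in\mathcal H:\,b\in D}\sigma_{D\cap U}\quad(b\in W).
\]
By (b), the sum has at most $k$ terms. Its moment of order $2L$ is the same as for independent signs, so
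\begin{equation}\label{eq:moment}
\E[y_b^{2L}]\le(2Lk\eta^2)^L=O(\theta^{4L}).
\end{equation}
Let $\mathcal B$ be the event that $|y_b|>\theta$ for some $b$. At most $m$ of the sums are nonempty, so $\Pp(\mathcal B)=O(m\theta^{2L})$. Set $\tilde y_b=0$ on $\mathcal B$ and $\tilde y_b=y_b$ otherwise. Given the signs on $U$, draw the signs on $W$ independently, with $\sigma_b$ having mean $-\tilde y_b$.

\emph{Their moments.} For $Z\subseteq U$ and $B\subseteq W$,
\[
\E[\sigma_{Z\cup B}]=(-1)^{|B|}\,\E\Big[\sigma_Z\prod_{b\in B}\tilde y_b\Big].
\]
This is zero if $B=\emptyset\ne Z$. It has absolute value at most $\theta^L\le m^{-t-2}$ if $|B|>L$. Suppose that $1\le|B|\le L$. H\"older's inequality and \eqref{eq:moment} give $\E[\prod_{b\in B}y_b^2]\le1$. By the Cauchy--Schwarz inequality, replacing every $\tilde y_b$ by $y_b$ changes the expectation by at most $\Pp(\mathcal B)^{1/2}=O(m^{-t-1})$. Therefore
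\begin{equation}\label{eq:coef}
\E[\sigma_{Z\cup B}]=(-\eta)^{|B|}c(Z,B)+O(m^{-t-1}),\qquad1\le|B|\le L.
\end{equation}
Here $c(Z,B)$ counts the ways to choose a member $D_b\ni b$ of $\mathcal H$ for each $b\in B$ so that the symmetric difference of the sets $D_b\cap U$ is $Z$. The chosen members are distinct, so by $(*)$ each of them has at least $Lr$ elements in $Z$. In particular, $c(Z,B)=0$ when $|Z|\le t$.

\emph{The sign rule.} We have shown that $\E[\sigma_A]=O(m^{-t-1})$ for $1\le|A|\le t$. At most $Qm$ candidates lie in members of $\mathcal H$. The signs of the other candidates are uniform and independent of everything else. Apply Lemma \ref{lem:repair} to the former candidates. This gives a $t$-wise uniform distribution within distance $O(1/m)$ of the provisional one. Its average over $\mathcal H$ is our sign rule.

\emph{The gain.} Fix $T\subseteq N$, and let $h_T$ be the number of members of $\mathcal H$ contained in $T$. Insert the provisional moments into \eqref{eq:fourier}. The error terms in \eqref{eq:coef} and the terms with $|B|>L$ contribute $O(m^{-t-1})$ in total, because \eqref{eq:fourier} is an average over subsets. The terms with $B=\emptyset$ contribute $2^{-n_T}$. The main terms with $|B|=1$ contribute $-2^{-n_T}\eta h_T$.

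Now consider the choices counted by $c(Z,B)$ with $Z\cup B\subseteq C_T$ and $2\le|B|\le L$. Each is a set of at most $L$ members of $\mathcal H$, and this set determines $Z$ and $B$. Each of these members has at least $r$ elements in $C_T$. By (a), an $r$-element set lies in at most one member, so there are at most $n_T^r$ such members. These terms thus contribute at most $2^{-n_T}Ln_T^{rL}\eta^2=O(\eta^2)$, since $rL\le Q$.

Both $\eta^2$ and $1/m$ are at most $m^{-2\alpha}$. Passing to the sign rule and averaging over $\mathcal H$ and step 1, we get
\[
\Delta_T\ge\eta\,\E[2^{-n_T}h_T]-O(m^{-2\alpha}).
\]
This proves the first claim. If $T$ is $G$-rich, then \eqref{eq:active} and (c) show that $n_T=Q$ and $h_T\ge1$ with probability $\Omega(\theta)$. The first term is then $\Omega(\theta^3m^{-\alpha})$. It dominates the error because $3\delta<1/3\le\alpha$.
\end{proof}

\subsection{Combining the distributions}
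\begin{proof}[Proof of Theorem \ref{thm:sim}]
With probability $9/10$, select all elements independently. With probability $1/20$ each, use the distributions of Lemmas \ref{lem:large} and \ref{lem:small}. The constraints \eqref{eq:twise} are linear, so the mixture satisfies them. Let $T\in\mathcal F$.

If $T$ is not tight, then $1-\pi(T)\ge1-e^{-x(T)}\ge\frac34\min\{1,x(T)\}$. The independent part alone suffices, as $\frac9{10}\cdot\frac34>1-\frac1e+0.04$.

Suppose that $T$ is tight and that its heavy elements have total marginal probability at least $1/6$. Since $1-y\le e^{-y-y^2/2}$ on $[0,1]$, we have $\pi(T)\le e^{-x(T)-\tau/12}\le e^{-x(T)}-\Omega(1)$. By \eqref{eq:miss} and the two lemmas, $\Pp(S\cap T=\emptyset)$ exceeds $\pi(T)$ by at most $O(m^{-2\alpha})$.

Suppose instead that $T$ is tight and that its heavy elements have total marginal probability below $1/6$. The set $T$ contains some $N_j$, and $x(N_j)\ge1/2$. So $T$ is $G$-rich for at least one of the two choices of $G$. All marginals in $T$ are at most $1/2$, so $\pi(T\setminus G)\ge e^{-4}$. By \eqref{eq:miss} and the two lemmas, $\Pp(S\cap T=\emptyset)\le\pi(T)-\Omega(\theta^3m^{-\alpha})$.

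In both tight cases, for large $m$,
\[
\Pp(S\cap T\ne\emptyset)\ge1-e^{-x(T)}+m^{-\alpha-4\delta}\ge\left(1-\frac1e+m^{-\alpha-4\delta}\right)\min\{1,x(T)\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Apply Theorem \ref{thm:sim} to the sets $T_j=\{i:j\in E_i\}$. The union bound gives $f^+(\mb{x})\le\sum_jw_j\min\{1,x(T_j)\}$. Hence
\[
\frac{f^+(\mb{x})}{f^{(t)}(\mb{x})}\le\frac1{1-1/e+m^{-\alpha-\delta}}\le\frac e{e-1}-m^{-\alpha-\delta}.\qedhere
\]
\end{proof}

\section{Remarks}\label{sec:remarks}
Theorem \ref{thm:main} also holds for facility location functions with $m$ clients, $f(S)=\sum_{j=1}^m\max_{i\in S}w_{ij}$, where $w_{ij}\ge0$ and $f(\emptyset)=0$. These include the coverage functions with $m$ features. For the upper bound, write the $j$th term as $\int_0^\infty\mathbf 1\{S\cap T_{j,u}\neq\emptyset\}\,du$ with $T_{j,u}=\{i:w_{ij}>u\}$. For each $j$ these sets form a chain, so Theorem \ref{thm:sim} applies.

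The closest earlier result is that of Ramachandra \cite{R26}. It reaches $e/(e-1)$ in the limit with identical marginals and a coverage function on a ground set divided into blocks. Section \ref{sec:example} takes its block structure from \cite{RN26,R26}, and sampling features to shrink a coverage function is a known device (see \cite{BDFKNR}). The main new step is Theorem \ref{thm:sim}. We know of no earlier upper bound below $e/(e-1)$ for general $m$ that holds for all ground sets and marginals. Table \ref{tab:status} lists the bounds.

Several ingredients of Section \ref{sec:bound} have precedents. The largest probability that $t$-wise independent bits all equal one, which underlies Lemma \ref{lem:large}, is studied in \cite{BGP,PYY}. Hypercontractivity is used to obtain $t$-wise independent distributions in \cite{AH}. Barak et al.\ \cite{Barak} fix some variables at random and bias the others to gain order $1/\sqrt k$ on constraint satisfaction problems of degree $k$. Their results concern parity constraints or triangle-free instances, and they do not require the assignment to be $t$-wise independent. Parities over sets with small intersections go back to Nisan \cite{Nisan}. The search for a stable set in Lemma \ref{lem:design} resembles the passage to a spread link in sunflower arguments (see \cite{ALWZ}).

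Theorem \ref{thm:main} determines the exponent but leaves a factor $m^{o(1)}$. We do not know whether $e/(e-1)-\Gamma_t(m)$ has the exact order $(\log m/m)^{\alpha}$. Our threshold $m_0$ is very large, so the argument also does not decide whether two or three features suffice to exceed $4/3$ under pairwise independence.

\begin{table}[htbp]
\caption{Largest correlation gap of a coverage function with $m$ features.}
\label{tab:status}
\begin{center}
\begin{tabular}{cccc}
Features & Independence & $\Gamma_t(m)$ & References\\ \hline
$m=1$ & $t=2$ & $4/3$ & Proposition 2.5 in \cite{RN23}\\
$m=4$ & $t=2$ & at least $640/479$ & \cite{RN26}\\
$m\to\infty$ & $t\ge2$ & $e/(e-1)-o(1)$ & \cite{R26}\\
$m\to\infty$ & $t=2$ & $e/(e-1)-m^{-1/3+o(1)}$ & Theorem \ref{thm:main}\\
$m\to\infty$ & fixed $t\ge2$ & $e/(e-1)-m^{-s/(2s+1)+o(1)}$ & Theorem \ref{thm:main}
\end{tabular}
\end{center}
\end{table}

\end{document}
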